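# The Cost of Sharing One Representation Across Privacy Budgets: A Fourth-Root Law for DP-SGD on Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A public representation is often trained once and then adapted by users with different sample sizes and privacy requirements. We study the cost of this sharing when each user fits a linear head by differentially private stochastic gradient descent (DP-SGD) with publicly chosen scalar hyperparameters. Our main result is an inequality between the squared-loss risks that one frozen representation attains at different budgets: accuracy at small budgets limits how many task directions can be learned at large ones. It holds for every square-integrable representation, every training loss, and every task distribution with a common feature law and nondegenerate pointwise variance. For linear regression with sub-Gaussian features, Gaussian tasks and noise, and known second moments, we determine the worst-case cost of sharing up to logarithmic factors. To preserve risk within a constant factor, the product of sample size and privacy parameter must grow by $(1+\mathrm{SNR})^{1/4}$, where SNR is the signal-to-noise ratio. A closed-form linear representation attains this factor. With noiseless labels the cost can be exponential, and for power-law task spectra we determine the exact scaling exponents.

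## 1 Introduction

A standard way to learn from sensitive data is to freeze a public representation and train a linear head with DP-SGD (Abadi et al., 2016). Anonymous (2027) proposes *privacy preconditioning*, in which the representation is designed for the clipping and noise that will follow. Its main experiment selects the representation separately for each privacy budget. A released model, however, must serve users whose budgets are unknown during public training. *Can a representation be preconditioned once for all of them?*

Without privacy, one representation suffices. For Gaussian tasks and noise, ridge regression with the task-covariance kernel returns the posterior mean at every sample size. With privacy, one might concatenate the representations designed for a geometric grid of budgets and expect to lose only a logarithmic factor.

We show that this can fail, and that every other construction then fails too. DP-SGD adds noise in all directions, but a user with a small budget can correct it in only a few. For that user to be accurate, the remaining features must be small. Small features receive a small share of each clipped gradient, so a user with a larger budget cannot learn from them.

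**Contributions.** We measure a run with $T$ steps, batch size $b$, and noise multiplier $\sigma$ by its *budget* $N=b\sqrt T/\sigma$. This is the sample size times the usual privacy parameter.

Theorem 1 turns the conflict above into an inequality for arbitrary nonlinear representations and public scalar schedules. It assumes a common feature law and nondegenerate pointwise task variance. If the tasks span infinitely many directions, it implies that no fixed representation has risk $o(N^{-4})$, however easy the tasks are.

For sub-Gaussian linear regression with Gaussian tasks and noise, Theorems 2 and 3 show that the worst-case cost of sharing is $\widetilde\Theta((1+\mathrm{SNR})^{1/4})$. For noiseless labels, Theorem 4 gives the exact scaling exponents of three kinds of public training: optimal without privacy, prepared for privacy, and prepared for a known budget. It also gives an exponential separation between the last two.

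## 2 Related Work

**Public representations for private learning.** Good features and public pretraining can greatly improve private accuracy (Tramèr & Boneh, 2021; Ganesh et al., 2023). Thaker et al. (2024) analyze private regression in a publicly learned subspace, Pinto et al. (2024) project features onto public principal components, and Ke et al. (2024) compare private probing with fine-tuning. Anonymous (2027) bounds private risk from above through projected feature norms. Song et al. (2021) and Li et al. (2022) give upper bounds in terms of rank or spectral decay. To our knowledge, no earlier result constrains the risks that an arbitrary representation can attain at several budgets together.

**Private regression and spectral methods.** The single-budget benchmark in Theorem 2(a,b) has the familiar form of private regression rates. Its noise-dependent lower bound uses the fingerprinting argument of Cai et al. (2021). Decreasing clipping thresholds and coupling to an unclipped run appear in Varshney et al. (2022) and Brown et al. (2024), respectively. We also use spectral analysis of early stopping (Yao et al., 2007) and leave-one-out trajectories (Ma et al., 2020).

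Our budget corresponds to the total-noise parameter of Sander et al. (2023), and our prefix representations are nested as in Kusupati et al. (2022). The $N^{-4}$ barrier resembles the saturation of Tikhonov regularization (Neubauer, 1997), although here it holds for every representation and public schedule.

## 3 Problem Setup and Preliminaries

**Tasks and prediction.** Features have the same law $P$ in every task. A task is a random function $f\in L^2(P)$ with $\mathbb E\|f\|^2<\infty$, independent of the features. The private sample has $n$ conditionally independent records $(x_i,y_i)$, where $y_i=f(x_i)+\epsilon_i$ and the noise is centered. The *risk* of a predictor is its expected excess squared loss $\mathbb E\|\hat f-f\|_{L^2(P)}^2$.

Expand $f=\mathbb Ef+\sum_j\sqrt{g_j}\,\zeta_je_j$, with $g_1\ge g_2\ge\cdots$, orthonormal $e_j$, and centered, uncorrelated $\zeta_j$ of unit variance. Define
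$$\Gamma_j=\sum_{i>j}g_i,\qquad k(R)=\min\{j\ge0:\Gamma_j\le R\}.$$
Thus $k(R)$ is the dimension needed for approximation error $R$. Let $V(x)=\operatorname{Var}_f f(x)$, and let
$$V=\big(\mathbb E_x[1/V(x)]\big)^{-1}$$
be its harmonic mean. Nondegenerate pointwise variance means $V>0$. An independent task-specific intercept is enough to ensure it.

**Representations and private adaptation.** A representation is a measurable map $\phi$ into $\mathbb R^m$ or $\ell^2$ with $\mathbb E\|\phi(x)\|^2<\infty$. A *run* releases $Y_0,\dots,Y_{T-1}$ and predicts $\langle v,\phi(\cdot)\rangle$, where
$$Y_t=\sum_{i\in B_t}\alpha_{t,i}\phi(x_i)+\sigma_tC_t\xi_t,\qquad |\alpha_{t,i}|\,\|\phi(x_i)\|\le C_t,\qquad v=v_{\rm pub}+\sum_t\gamma_tY_t. \tag{1}$$
The batches $B_t$ are independent uniform subsets of size $b_t$. The $\xi_t$ have independent standard Gaussian coordinates; in $\ell^2$, their inner products with features are almost surely convergent series. Each scalar $\alpha_{t,i}$ is any function of record $i$ and earlier releases.

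The parameters $T,b_t,C_t,\sigma_t,\gamma_t,v_{\rm pub}$ are fixed publicly, with full knowledge of the task distribution. This class contains DP-SGD for any loss, with momentum, weight decay, iterate averaging, and arbitrary public schedules. In particular, it contains the unprojected update of Anonymous (2027). We require $\sigma_t\ge1$ when $b_t<n$; only the proof of Theorem 2(a) uses this condition.

The *budget* of a run is
$$N=\Big(\sum_t b_t^2/\sigma_t^2\Big)^{1/2}.$$
Under replace-one adjacency, a full-batch run satisfies $2(N/n)^2$-zero-concentrated differential privacy (Bun & Steinke, 2016). At a fixed privacy level, $N$ is proportional to $n$.

**The linear model.** Our matching bounds take $f(x)=\langle w,x\rangle$ in finite or countable dimension. The features are centered and isotropic, with $\|\langle u,x\rangle\|_{\psi_2}\le\kappa\|u\|$ for all $u$. The variables $w_j\sim\mathcal N(0,g_j)$ and $\epsilon_i\sim\mathcal N(0,\tau^2)$ are independent of each other and of the features. When the second moments are known, public whitening and rotation give these coordinates.

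We normalize $\Gamma_0+\tau^2=1$. With $\mathrm{SNR}=\Gamma_0/\tau^2$, this gives $\tau^{-1/2}=(1+\mathrm{SNR})^{1/4}$. Hidden constants may depend on $\kappa$, and $\widetilde O$ hides a fixed power of $\log(2n/R)$ at target risk $R$.

## 4 Methodology

### 4.1 Three public representations

In the linear model, let $L_j=\tau^2+\Gamma_j$ be the best prediction loss using $j$ coordinates. Put $\pi_j=1/(4j\ln^2(j+1))$, so that $\sum_j\pi_j<1$. We consider maps $\phi_j(x)=\sqrt{a_j}\,x_j$ with three spectra:
$$\text{Bayes: } a_j=g_j,\qquad \text{prefix: } a_j=\frac{\mathbf 1\{j\le k\}}{k},\qquad \text{shared: } a_j=\pi_j\sqrt{L_{j-1}}. \tag{2}$$
The Bayes representation is optimal without privacy. The prefix representation uses the budget to choose $k$. The shared representation, denoted $\phi^\star$, does not depend on the sample size, privacy level, or target risk.

### 4.2 Private adaptation

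All our upper bounds use full-batch clipped gradient descent on half the squared loss. It starts at zero, uses step size $1/2$, and returns the last iterate. For $\phi^\star$ we take $C_t\propto1/(t+1)$ and $\sigma_t\propto\sqrt{t+1}$. For a prefix, the threshold decreases geometrically to a floor and $\sigma_t$ is constant. Appendix C specifies both schedules.

## 5 Theoretical Analysis

### 5.1 An inequality between budgets

This subsection does not assume the linear model.

**Theorem 1** (Budget inequality). *Suppose $p$ runs use the same representation, and run $i$ has budget at most $N_i$ and risk at most $R_i$. If $p\ge2$, assume $V>0$. Then, whatever their sample sizes,*
$$k(16R_p)\le\lfloor2N_1\rfloor+\sum_{i=2}^p\Big\lfloor2N_i(1+2N_{i-1})\sqrt{R_{i-1}/V}\Big\rfloor. \tag{3}$$

For $p=1$, this says that budget $N$ learns at most $2N$ directions. For $p\ge2$, improving an earlier risk tightens the limit on the last run. Appendix A gives the proof.

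Let $R_\phi(N)$ be the infimum of the risk over runs on $\phi$ with budget at most $N$ and any sample size.

**Corollary 1** (Saturation). *If $V>0$ and infinitely many $g_j$ are positive, every representation satisfies*
$$\limsup_{N\to\infty}N^4R_\phi(N)\ge V/144.$$

### 5.2 The fourth-root law

We next compare one shared representation with the best representation for each budget.

**Theorem 2** (Sample size and budget). *In the linear model, fix $R>0$ with $k=k(R)\ge1$, and set*
$$n_R=k(1+\tau^2/R),\qquad N_R=k\sqrt{1+\tau^2/R}.$$
*Let $F=K\log^K(2n/R)$ for a sufficiently large $K=K(\kappa)$.*

*(a) Any run on any representation with risk at most $R/64$ has $n\gtrsim n_R$ and $N\gtrsim N_R$.*

*(b) If $n\ge Fn_R$ and $N\ge FN_R$, the length-$k$ prefix attains risk $O(R)$ with budget $N$.*

*(c) If $n\ge Fn_R$ and $N\ge FN_R(R+\tau^2)^{-1/4}$, then $\phi^\star$ attains risk $O(R)$ with budget $N$.*

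Appendices B and C prove this theorem. The additional factor in (c) is unavoidable in the worst case.

**Theorem 3** (Fourth-root law).

*(a) In the linear model with $\tau>0$, suppose some run on some representation has $n$ records, budget $N$, and risk $R$. Then $\phi^\star$ attains risk $O(R)$ with $\widetilde O(n)$ records and budget $\widetilde O(\tau^{-1/2}N)$.*

*(b) Let $0<\tau\le1/2$ and $d=\lceil1/\tau\rceil$. There is a linear model with uniform features on $\{\pm1\}^{d+1}$ with the following properties. For each fixed $c>0$, two prefixes attain risks $O(\tau^2)$ and $c\tau^2$ with budgets $\operatorname{polylog}(d)$ and $d\operatorname{polylog}(d)$, respectively. If a single representation attains risk $K\tau^2$ with budget $\Lambda$ and risk $\tau^2/32$ with budget $\Lambda d$, where $K,\Lambda\ge1$, then*
$$\Lambda\ge\frac{\tau^{-1/2}}{5K^{1/4}}.$$

In (b), the first user seeks a prediction loss within a constant factor of the noise floor, and the second seeks one within about three percent of it.

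### 5.3 Scaling laws with noiseless labels

**Theorem 4** (Exact exponents). *Consider the linear model with $\tau=0$ and $V>0$. The latter holds for Gaussian or uniform-sign features under either spectrum below.*

*(a) Suppose $g_j\asymp j^{-1-\beta}$ with $\beta>0$. For each row of the table, risk $\widetilde O(N^{-\gamma})$ is attainable when $N\le n\le N^{O(1)}$, and risk $o(N^{-\gamma})$ is impossible at any sample size. Constants may depend on the spectrum.*

| Public representation | Exponent $\gamma$ |
|---|---|
| Bayes representation, optimal without privacy | $2\beta/(\beta+2)$ |
| Best single representation | $\min\{\beta,\ 4\beta/(\beta+2)\}$ |
| Best representation for each budget | $\beta$ |

*(b) Suppose $g_j=2^{-j}$ and $N=n$. Prefixes attain risk $R$ with $\operatorname{polylog}(1/R)$ records. Every fixed representation needs $\Omega(R^{-1/4})$ records along a sequence $R\to0$.*

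Preparing for privacy therefore improves the exponent for every $\beta$. Knowing the budget improves it further exactly when $\beta>2$. Appendix D proves Corollary 1 and Theorems 3 and 4.

## 6 Discussion and Limitations

In the linear model, sharing costs only logarithmic factors when the signal-to-noise ratio is bounded. The large separations occur at high signal-to-noise ratio. Theorem 2(b) gives a remedy there: release an ordered, whitened basis and let each user discard a suffix. Theorem 3 shows that publicly scheduled learning rates, clipping, and weight decay cannot replace this truncation.

The lower bounds concern the class (1). They do not cover coordinatewise adaptive optimizers, data-dependent schedules, projection of the head, or fine-tuning of the representation. The upper bounds assume known second moments and sub-Gaussian features. We have not optimized logarithmic factors, and we report no experiments.

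## 7 Conclusion

For DP-SGD on a frozen representation with public scalar schedules, accuracy at one budget constrains accuracy at others. In sub-Gaussian linear regression with Gaussian tasks and noise, the resulting worst-case cost is $(1+\mathrm{SNR})^{1/4}$ up to logarithmic factors. This quantifies what privacy preconditioning gains by knowing the downstream budget.

## A Proof of the Budget Inequality

Rotate the representation so that $\mathbb E[\phi\phi^\top]$ is diagonal with entries $c_1\ge c_2\ge\cdots$, extended by zeros if the rank is finite. Let $\Pi_m$ project onto coordinates beyond $m$. Put $\bar\phi=\phi/\|\phi\|$, with $\bar\phi=0$ where $\phi=0$, and define
$$\theta(m)=\mathbb E\|\Pi_m\bar\phi(x)\|\le1.$$
This is the share of a clipped gradient beyond the first $m$ coordinates. It does not depend on the run.

In the three lemmas below, fix a run with budget at most $N$ and risk at most $R$. Write its accumulated noise as
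$$\sum_t\gamma_t\sigma_tC_t\xi_t=s\xi,\qquad s^2=\sum_t\gamma_t^2\sigma_t^2C_t^2,$$
where $s\ge0$ and $\xi$ is standard Gaussian. If $s=0$, take an independent $\xi$.

**Lemma 1** (Testing the head). *Let $\chi$ be a centered, square-integrable function of $(\xi,f)$ with values in a fixed finite-dimensional subspace. For an independent $x\sim P$,*
$$\big|\mathbb E\langle v,\chi\rangle-s\,\mathbb E\langle\xi,\chi\rangle\big|\le sN\,\mathbb E|\langle\bar\phi(x),\chi\rangle|.$$

*Proof.* The public offset contributes zero. By (1), the left side is at most
$$\sum_t|\gamma_t|C_t\,\mathbb E\sum_{i\in B_t}|\langle\bar\phi(x_i),\chi\rangle|.$$
The features, batches, and $\chi$ are independent, so the expectation equals $b_t\mathbb E|\langle\bar\phi(x),\chi\rangle|$. Cauchy–Schwarz gives $\sum_t|\gamma_t|C_tb_t\le sN$. □

**Lemma 2** (Accuracy forces a small share). *Suppose $V>0$. For any integer $m\ge0$ and $m'=m+\lfloor2N\theta(m)\rfloor$,*
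$$\theta(m')\le(1+2N)\sqrt{R/V}.$$

*Proof.* We first show that
$$s^2\sum_{j>m'}c_j\le4R. \tag{4}$$
Assume $c=c_{m'+1}>0$, since otherwise this is immediate. Fix $J>m'$ with $c_J>0$. Set $\mu_j=\min\{1,c_j/c\}$ for $m<j\le J$, and zero elsewhere. Then
$$W:=\sum_j\mu_j\ge m'-m+1>2N\theta(m).$$
For $\chi=(\mu_j\xi_j)_j$ we have $\mathbb E|\langle\bar\phi(x),\chi\rangle|\le\theta(m)$. Lemma 1 therefore gives $\mathbb E\langle v,\chi\rangle\ge sW/2$.

The functions $\psi_j=\phi_j/\sqrt{c_j}$, $j\le J$, are orthonormal, and $\langle\hat f,\psi_j\rangle=\sqrt{c_j}\,v_j$. Since $f$ is independent of $\xi$,
$$\mathbb E\langle v,\chi\rangle=\sum_{j\le J}\frac{\mu_j}{\sqrt{c_j}}\,\mathbb E\big[\langle\hat f-f,\psi_j\rangle\xi_j\big]\le\Big(R\sum_{j\le J}\frac{\mu_j^2}{c_j}\Big)^{1/2}\le\sqrt{RW/c}.$$
Hence $s^2cW\le4R$. As $cW\ge\sum_{m'<j\le J}c_j$, increasing $J$ proves (4).

Now fix $x$, and let $e(x)=\mathbb E(\hat f(x)-f(x))^2$ and $Z=(f(x)-\mathbb Ef(x))/\sqrt{V(x)}$. Lemma 1 with $\chi=Z\phi(x)$ gives $\mathbb E[\hat f(x)Z]\le sN\|\phi(x)\|$. Consequently,
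$$\sqrt{V(x)}=\mathbb E[f(x)Z]\le\sqrt{e(x)}+sN\|\phi(x)\|.$$
Multiplying by $\|\Pi_{m'}\bar\phi(x)\|/\sqrt{V(x)}$ yields
$$\|\Pi_{m'}\bar\phi(x)\|\le\frac{\sqrt{e(x)}+sN\|\Pi_{m'}\phi(x)\|}{\sqrt{V(x)}}.$$
Average over $x$, then apply Cauchy–Schwarz and (4). □

**Lemma 3** (Learning requires a large share). *For every integer $m\ge0$,*
$$k(16R)\le m+\lfloor\sqrt2\,N\theta(m)\rfloor.$$

*Proof.* Fix $J$ with $g_J>0$. Define the normalized error $E\in\mathbb R^J$ by $E_j=\langle\hat f-f,e_j\rangle/\sqrt{g_j}$. Let $\mathcal H$ be spanned by the eigenvectors of $\mathbb E[EE^\top]$ with eigenvalues below $1/16$, and put $r=\dim\mathcal H$. Since $\mathbb E[EE^\top]\succeq(I-P_{\mathcal H})/16$,
$$R\ge\sum_{j\le J}g_j\mathbb EE_j^2\ge\frac1{16}\sum_{r<j\le J}g_j. \tag{5}$$
It suffices to prove $r\le m+\sqrt2N\theta(m)$ for every such $J$.

For $\nu\in\mathbb R^J$, set $B\nu=\mathbb E_x[\phi(x)\sum_j\nu_je_j(x)/\sqrt{g_j}]$. Up to a deterministic additive constant,
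$$\langle\nu,E\rangle=\langle B\nu,v\rangle-\langle\nu,\zeta\rangle.$$
The map $B$ is injective on $\mathcal H$, because a unit vector in its kernel has $\mathbb E\langle\nu,E\rangle^2\ge1$.

The vectors $\nu\in\mathcal H$ with $B\nu\in\operatorname{range}\Pi_m$ form a subspace of dimension $r'\ge r-m$. Suppose $r'\ge1$. A singular-value decomposition gives an orthonormal basis $\nu_i$ of this subspace with $B\nu_i=\lambda_iu_i$, where $\lambda_i>0$ and the $u_i$ are orthonormal.

The variables $Z_i=\langle u_i,\xi\rangle-\langle\nu_i,\zeta\rangle$ are centered and uncorrelated, with variance two. For each $i$,
$$\lambda_i\mathbb E[\langle u_i,v\rangle Z_i]+1=\mathbb E[\langle\nu_i,E\rangle Z_i]\le\sqrt2/4<1.$$
Thus $\chi=\sum_iZ_iu_i$ satisfies $\mathbb E\langle v,\chi\rangle<0$. Lemma 1 gives
$$\mathbb E\langle v,\chi\rangle\ge s\big(r'-\sqrt2N\theta(m)\big),$$
so $r'<\sqrt2N\theta(m)$. □

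**Proof of Theorem 1.** Set $m_0=0$ and $m_i=m_{i-1}+\lfloor2N_i\theta(m_{i-1})\rfloor$. Lemma 3 for run $p$ gives $k(16R_p)\le m_p$. Bound the increments using $\theta(0)\le1$ and Lemma 2 for runs $1,\dots,p-1$. □

## B The Lower Bound at a Single Budget

We prove Theorem 2(a). Theorem 1 with $p=1$ gives $N\ge k/2$.

**Many directions must be learned.** Put $\bar g=R/k$. For a large $J$ with $g_J>0$, let $G=\operatorname{diag}(\min\{g_j,\bar g\})_{j\le J}$. Decompose $w=w'+G^{1/2}\zeta$, where $\zeta\sim\mathcal N(0,I_J)$ is independent of $w'$. Below, $G$ acts on the first $J$ coordinates.

Let $\hat w_j=\mathbb E_x[\hat f(x)x_j]$ and $\hat\zeta=G^{-1/2}(\hat w-w')$. Define $\mathcal H$ and $r$ as in Lemma 3, using the error $\hat\zeta-\zeta$. The argument for (5) gives
$$\sum_{r<j\le J}G_{jj}\le R/4.$$
This forces $r>k/2$. Indeed, suppose $r\le k/2$. If $g_k>\bar g$, the sum is at least $(k-r)\bar g\ge R/2$. Otherwise it is at least $\sum_{k\le j\le J}g_j$, which exceeds $R$ for large $J$ because $\Gamma_{k-1}>R$.

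Conditional on the records and $w'$, the component of $\zeta$ orthogonal to the $n$ vectors $G^{1/2}x_i$ remains standard Gaussian. Hence
$$r-n\le\mathbb E\|P_{\mathcal H}(\hat\zeta-\zeta)\|^2\le r/16,$$
and $n\gtrsim k$. This completes the case $\tau=0$.

**Label noise.** Suppose $\tau>0$. Let $U$ be the unit vector along $P_{\mathcal H}\hat\zeta$, or zero if that vector vanishes. Then
$$\mathbb E\langle U,\zeta\rangle\ge\mathbb E\|P_{\mathcal H}\zeta\|-2\mathbb E\|P_{\mathcal H}(\hat\zeta-\zeta)\|\ge\big(\sqrt{2/\pi}-\tfrac12\big)\sqrt r\ge\sqrt r/4.$$
Conditional on the records and $w'$, the gradient of the log posterior density of $\zeta$ has mean zero. This gradient is $-\zeta+\tau^{-2}\sum_i\epsilon_iG^{1/2}x_i$, so
$$\tau^2\sqrt r/4\le\sum_i\mathbb E\big[\epsilon_i\langle U,G^{1/2}x_i\rangle\big]. \tag{6}$$
Since $U\in\mathcal H$, Cauchy–Schwarz bounds the right side by $\tau\sqrt{nr\bar g}$. Thus $n\gtrsim k\tau^2/R$, and so $n\gtrsim n_R$. If $N>n$, we are done because $n_R\ge N_R$.

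**Privacy.** If $N\le n$, every $\sigma_t\ge1$. By Wang et al. (2019, Theorem 9), uniform subsampling at rate $q$ turns an order-two Rényi privacy bound $\varepsilon_2$ into $\log(1+4q^2(e^{\varepsilon_2}-1))$. Here $\varepsilon_2=4/\sigma_t^2$. These bounds add under adaptive composition (Mironov, 2017), so neighboring output laws have $\chi^2$-divergence $O(N^2/n^2)$.

Replace record $i$ by an independent copy from the same task, and call the resulting vector $U'$. The variable $\epsilon_i\langle U',G^{1/2}x_i\rangle$ has mean zero and second moment at most $\tau^2\bar g$. By Cauchy–Schwarz against the likelihood ratio, each term in (6) is $O(\tau\sqrt{\bar g}\,N/n)$. Therefore $N\gtrsim\tau\sqrt{r/\bar g}\gtrsim k\tau/\sqrt R$. Together with $N\ge k/2$, this gives $N\gtrsim N_R$. □

## C Upper Bounds for Clipped Gradient Descent

Work in the linear model, with $k=k(R)\ge1$ and $L=R+\tau^2<1$.

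**Lemma 4.** *Let $\phi_j=\sqrt{a_j}\,x_j$, where $a_j$ is nonincreasing, $a_k>0$, and $\sum_ja_j\le1$. For a sufficiently large $K=K(\kappa)$, suppose $\ell\ge K\log(2nT/R)$ and $T\ge\ell/a_k$. Put*
$$D=k+T\sum_{j>k}a_j,\qquad M^2=\sum_{j\le k}g_j/a_j^2.$$
*Assume either (A) $M\le T\sqrt L$, or (B) $\phi$ is the length-$k$ prefix. If*
$$n\ge K\ell^8DL/R,\qquad N^2\ge K\ell^8DTL/R,$$
*then a $T$-step full-batch run with budget $N$ has risk $O(R)$.*

*Proof.* **Schedules.** Let $H_T=\sum_{j=1}^T1/j$, and define three sequences:

| Case | $\rho_t$ | $\omega_t$ | $p_t$ |
|---|---|---|---|
| (A) | $1/(t+1)$ | $\sqrt{\ell L}\,T/(t+1)$ | $1/(H_T(t+1))$ |
| (B) | $e^{-t/(4k)}/k$ | $\sqrt\ell\,(e^{-t/(16k)}+\sqrt L)$ | $1/T$ |

In both cases $\omega_T^2\lesssim\ell L$. For $t\le T$, we also have $\sqrt\ell(M\rho_t+\sqrt L)\lesssim\omega_t$ and
$$\sum_{s<t}\rho_{t-1-s}\omega_s\lesssim\ell\omega_t,\qquad \sum_{s<t}\rho_{t-1-s}\frac{\omega_s^2}{p_s}\lesssim\ell^2T\omega_t^2. \tag{7}$$
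For (A), use $\sum_{s<t}[(t-s)(s+1)]^{-1}=2H_t/(t+1)$. For (B), use $M\le k$ and $\omega_s\le e^{(t-s)/(16k)}\omega_t$, and sum geometric series.

Take $C_t=K_1\ell^2\omega_t$ and $\sigma_t^2=n^2/(p_tN^2)$. The budget is $N$ because $\sum_{t<T}p_t=1$. Hidden constants below do not depend on $K_1$ or $K$; we choose $K_1$ first and then $K$. For large $K$,
$$\Delta:=\ell^7\big(D/n+K_1^2DT/N^2\big)\le R/(\ell L)\le1.$$

**Concentration.** We use two facts, each with failure probability at most $e^{-3\ell}$.

1. If each coordinate of $X$ has $\psi_2$ norm at most a constant times its $L^2$ norm, then $\|X\|^2\lesssim\ell\,\mathbb E\|X\|^2$. This follows from the triangle inequality in $\psi_1$.
2. For a centered sub-Gaussian vector with covariance norm at most one and trace at most $D$, the empirical covariance of $n\ge D\ell$ samples has operator-norm error $O(\sqrt{D\ell/n})$ (Koltchinskii & Lounici, 2017, Theorem 9).

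We apply them $O(nT)$ times, so all resulting bounds hold together with probability at least $1-e^{-\ell}$.

Write $A=\operatorname{diag}(a_j)$, $Q=A+I/T$, and $\phi_i=\phi(x_i)$. In case (B), work in $\mathbb R^k$. Note that $\operatorname{Tr}(AQ^{-1})\le D$. Define
$$u=A^{-1/2}w_{\le k},\qquad h_i=\langle w_{>k},x_i\rangle,\qquad \hat A=\frac1n\sum_i\phi_i\phi_i^\top,\qquad z=\frac1n\sum_i(h_i+\epsilon_i)\phi_i.$$
The two facts give
$$\|A^{-1/2}u\|\lesssim\sqrt\ell M,\qquad \|w_{>k}\|^2\lesssim\ell R,\qquad \frac1n\sum_ih_i^2\lesssim\|w_{>k}\|^2,$$
$$\|\phi_i\|^2\lesssim\ell,\qquad \|Q^{-1/2}\phi_i\|^2\lesssim\ell D,\qquad \delta:=\|Q^{-1/2}(\hat A-A)Q^{-1/2}\|\lesssim\sqrt{D\ell/n}.$$
In particular, $\delta\le1/4$. Apply Cauchy–Schwarz to the $h_i$ terms of $z$, and the first fact to the $\epsilon_i$ terms conditionally on the features. This gives
$$\|Q^{-1/2}z\|^2\lesssim\|w_{>k}\|^2+\tau^2\ell^2D/n. \tag{8}$$
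The bounds on $\delta$ and $z$ also hold with any one record deleted from the sums.

**The unclipped trajectory.** Put $S=I-\hat A/2$ and $S_0=I-A/2$. Both lie between $0$ and $I$, and for $t\le T$,
$$\|Q^{1/2}S^tQ^{1/2}\|+\|Q^{1/2}S_0^tQ^{1/2}\|\lesssim\rho_t. \tag{9}$$
In case (A), this follows from $Q\preceq2(\hat A+I/T)$ and the inequality $\lambda(1-\lambda/2)^t\le2/(t+1)$ on $[0,2]$. In case (B), it follows from $Q\preceq2I/k$ and $\hat A\succeq I/(2k)$.

With the same noise but no clipping, the iterates satisfy
$$v_t-u=-S^tu+\frac12\sum_{s<t}S^sz-\sum_{s<t}\frac{\sigma_sC_s}{2n}S^{t-1-s}\xi_s.$$
We bound the three terms after multiplying by $A^{1/2}$.

For the first, (9) gives $\|Q^{1/2}S_0^su\|\lesssim\omega_s$. The identity
$$S^t-S_0^t=\frac12\sum_{s<t}S^{t-1-s}(A-\hat A)S_0^s,$$
together with (7) and (9), then gives $\|A^{1/2}(S^t-S_0^t)u\|\lesssim\delta\ell\omega_t$.

The second has norm $O(\|Q^{-1/2}z\|)$, because $(\lambda+1/T)\frac12\sum_{s<t}(1-\lambda/2)^s\le3/2$ on $[0,2]$.

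For the third, (9) gives $\operatorname{Tr}(AS^{2s})\le\operatorname{Tr}(AS^s)\lesssim D\rho_s$. By (7), its second moment given the data is $O(K_1^2\ell^6DT\omega_t^2/N^2)$. The first concentration fact costs one more factor of $\ell$.

Combining these estimates with (8), for every $t\le T$,
$$\|A^{1/2}v_t-w\|^2\lesssim\|A^{1/2}S_0^tu\|^2+\|w_{>k}\|^2+\Delta\omega_t^2\lesssim\omega_t^2. \tag{10}$$

**Clipping is inactive.** Let $v_t^{(i)}$ be the unclipped trajectory with the gradient of record $i$ omitted. It also satisfies (10), and it is independent of record $i$ given $w$. Its residual $r_t^{(i)}=y_i-\langle v_t^{(i)},\phi_i\rangle$ therefore obeys $|r_t^{(i)}|\lesssim\sqrt\ell\,\omega_t$, by the first concentration fact.

Subtracting the two recursions gives
$$v_{t+1}-v_{t+1}^{(i)}=S(v_t-v_t^{(i)})+\frac{r_t^{(i)}}{2n}\phi_i.$$
Hence
$$y_i-\langle v_t,\phi_i\rangle=r_t^{(i)}-\sum_{s<t}\frac{\phi_i^\top S^{t-1-s}\phi_i}{2n}\,r_s^{(i)}.$$
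Since $\|Q^{-1/2}\phi_i\|^2\le n$, each coefficient in the sum is $O(\rho_{t-1-s})$ by (9). By (7), the residual is $O(\ell^{3/2}\omega_t)$, so every gradient has norm $O(\ell^2\omega_t)$. For large $K_1$ this is at most $C_t$. By induction, the clipped and unclipped trajectories coincide.

**Expected risk.** At $t=T$, the first bound in (10) is $O(e^{-\ell}\|w\|^2+\|w_{>k}\|^2+R)$, whose expectation is $O(R)$. On every outcome, the clipped run satisfies
$$\|A^{1/2}v_T\|\le\sum_tC_t+\Big\|A^{1/2}\sum_t\sigma_tC_t\xi_t/n\Big\|.$$
Its error thus has $L^4$ norm at most $K_1(\ell T)^{O(1)}$. By Cauchy–Schwarz, the failure event contributes at most $K_1^2(\ell T)^{O(1)}e^{-\ell/2}\le R$ for large $K$. □

**Proof of Theorem 2(b,c).** Take $\ell$ to be a large constant multiple of $\log(2n/R)$. Since $k\le n$, both choices of $T$ below satisfy the condition on $\ell$ in Lemma 4.

For (b), use case (B) with $T=\lceil k\ell\rceil$ and $D=k$.

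For (c), take $T=\lceil\ell/(\pi_k\sqrt L)\rceil$. The definition of $k$ gives $L_k\le L<L_{k-1}$. Thus $Ta_k\ge\ell$ and $\sum_{j>k}a_j\le\sqrt L$. Moreover,
$$M^2\le\pi_k^{-2}\sum_{j\le k}\frac{L_{j-1}-L_j}{L_{j-1}}\le\pi_k^{-2}\big(1+\ln(1/L)\big)\le T^2L.$$
Case (A) applies with $D\lesssim k\ell^3$ and $DT\lesssim k^2\ell^6/\sqrt L$. □

## D Saturation, the Fourth-Root Law, and Scaling Exponents

**Proof of Corollary 1.** Suppose the claim fails. Then for some $N_1\ge1$ and every $N_i=2^{i-1}N_1$, there is a run with budget at most $N_i$ and risk $R_i<V/(144N_i^4)$. For $i\ge2$,
$$2N_i(1+2N_{i-1})\sqrt{R_{i-1}/V}\le12N_{i-1}^2\sqrt{R_{i-1}/V}<1.$$
Every term of the sum in (3) vanishes, so $k(16R_p)\le2N_1$ for all $p$. Since $R_p\to0$, only finitely many $g_j$ are positive, a contradiction. □

**Proof of Theorem 3.** For (a), the zero predictor suffices if $k(64R)=0$. Otherwise apply Theorem 2(a) and then 2(c) at target $64R$, using $(64R+\tau^2)^{-1/4}\le\tau^{-1/2}$.

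For (b), take $g_1=1-2\tau^2$ and $g_2=\dots=g_{d+1}=\tau^2/d$. Then $k(\tau^2)=1$, and $k(R)\le d+1$ for every $R$. Theorem 2(b), with $n$ polynomial in $d$, gives the claims for prefixes.

In this model, $V=1-\tau^2\ge3/4$ and $k(\tau^2/2)\ge d/2$. Theorem 1 with $p=2$ gives
$$d/2\le2\Lambda+2\Lambda d(1+2\Lambda)\sqrt{4K/3}\,\tau\le9\sqrt K\,\Lambda^2\tau d.$$
Rearranging proves the bound on $\Lambda$. □

**Proof of Theorem 4.** In (a), we have $\Gamma_m\asymp m^{-\beta}$ and $k(R)\asymp R^{-1/\beta}$ as $R\to0$.

*Lower bounds.* Theorem 1 with $p=1$ gives risk $\Omega(N^{-\beta})$ for every representation.

Next, let $\gamma=4\beta/(\beta+2)$ and suppose a fixed representation has risk $o(N^{-\gamma})$. With $N_i=2^i$, the right side of (3) is $o(N_p^{2-\gamma/2})$ and the left side is $\Omega(N_p^{\gamma/\beta})$. Both exponents equal $4/(\beta+2)$, which is a contradiction.

For the Bayes representation, $\|\phi(x)\|^2=V(x)$, so $\theta(m)\le\sqrt{\Gamma_m/V}$. Lemma 3 with $m=\lceil N^{2/(\beta+2)}\rceil$ gives $k(16R)\lesssim N^{2/(\beta+2)}$, as required.

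*Upper bounds.* Theorem 2(b) gives the last row. For the first row take $a_j=g_j$ and $q=1+\beta$. For the second take $q=\max\{1,\beta/2\}$ and $a_j=\pi_jj^{1-q}$. Neither spectrum depends on the budget.

In both cases $2q\ge\beta$, $a_k/a_j\lesssim(j/k)^q$ for $j\le k$, and $\sum_{j>k}a_j\lesssim k^{1-q}$. With $k=k(R)$,
$$M^2\lesssim a_k^{-2}\sum_{j\le k}j^{-1-\beta}(j/k)^{2q}\lesssim a_k^{-2}R\log(2k).$$
Take $T=\lceil\ell/a_k\rceil$, where $\ell$ is a large multiple of $\log(2n/R)$. Case (A) of Lemma 4 applies with $L=R$, $D=\widetilde O(k)$, and $DT=\widetilde O(k^{1+q})$. The resulting risk is $\widetilde O(N^{-2\beta/(1+q)})$, which gives both rows.

For (b), $k(R)=\lceil\log_2(1/R)\rceil$, so Theorem 2(b) gives the upper bound. Corollary 1 gives the lower bound. □
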